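# Where Adam Breaks: Sharp Thresholds at $\beta_2=\beta_1^2$ and $\beta_2=\beta_1^4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret analyses of Adam favor $\beta_2=\beta_1^2$, experiments favor $\beta_2=\beta_1$, and Kingma and Ba assumed $\beta_2>\beta_1^4$. We study unclipped Adam along the curves $\beta_2=\beta_1^\rho$, on smooth nonconvex problems with bounded noise, with the learning rate and $\beta_1$ optimally tuned. Its convergence exponent jumps at two places. With a vanishing stabilizer, the vector form of Adam attains the rate $T^{-1/4}$ for every $\rho<4$, while no tuning beats $\tilde\Omega(T^{-1/6})$ for any $\rho>4$. Without a stabilizer, the jump occurs at $\rho=2$. In particular, $\beta_2=\beta_1$ then attains $O(T^{-1/4})$, whereas the exact rate of $\beta_2=\beta_1^2$ is $\tilde\Theta(T^{-1/6})$. Both jumps also occur for coordinate-wise Adam in every dimension.

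## 1. Introduction

Consider minimizing $F:\mathbb R^d\to\mathbb R$ from stochastic gradients $g_t=\nabla F(w_t)+\xi_t$. Put $a=1-\beta_1$ and $b=1-\beta_2$. Starting from $m_0=v_0=0$, Adam (Kingma and Ba, 2015) computes

$$
m_t=\beta_1m_{t-1}+ag_t,\qquad v_t=\beta_2v_{t-1}+b\|g_t\|^2,\qquad \Delta_{t+1}=-\alpha\frac{m_t}{\sqrt{v_t}+\nu},\tag{1}
$$

and sets $w_{t+1}=w_t+\Delta_{t+1}$. Here $\alpha>0$ is the learning rate, $\nu\ge0$ is the stabilizer, and $0/0=0$. The *vector form* applies (1) to the whole gradient, and the *coordinate-wise form* applies it to each coordinate. They coincide when $d=1$. As in Nguyen (2025), we omit bias correction.

Ahn et al. (2024) identified Adam with Follow-the-Regularized-Leader on discounted losses and analyzed $\beta_1=\sqrt{\beta_2}$. Nguyen (2025) bounded the discounted regret on both sides of this curve, using an exponentially decaying learning rate when $\beta_1>\sqrt{\beta_2}$. Those bounds are smallest on the curve itself. Nguyen also showed that a non-oblivious adversary can overturn this ranking, and asked what happens when the gradients come from an objective function. We answer this question for worst-case smooth objectives.

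An *instance* consists of an objective and an oracle such that

$$
\nabla F\text{ is 1-Lipschitz},\qquad F(w_1)-\inf F\le1,\qquad \mathbb E[\xi_t\mid\text{past}]=0,\qquad \|\xi_t\|\le1 .
$$

The objective is fixed in advance, while the law of the noise may depend on the past. The *error* of a run is $\frac1T\sum_{t\le T}\mathbb E\|\nabla F(w_t)\|$.

**Theorem 1.** *Fix $\rho>0$ and let $\beta_2=\beta_1^\rho$. The worst-case error of the vector form, minimized over $\alpha>0$ and $\beta_1\in[0,1-1/T]$, satisfies the following bounds.*

| | $\nu=0$ | best $\nu\in[0,T^{-2/5}]$ |
|---|---|---|
| $\rho<2$ | $O(T^{-1/4})$ | $O(T^{-1/4})$ |
| $\rho=2$ | $\tilde\Theta(T^{-1/6})$ | $O(T^{-1/4})$ |
| $2<\rho<4$ | $\tilde\Omega(T^{-1/6})$ | $O(T^{-1/4})$ |
| $\rho>4$ | $\tilde\Omega(T^{-1/6})$ | $\tilde\Omega(T^{-1/6})$ |

*The upper bounds are dimension-free, and the lower bounds hold already for $d=1$. For the coordinate-wise form, all the lower bounds hold, and each $O(T^{-1/4})$ is replaced by $O_d(T^{-1/5})$.*

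The rate $T^{-1/4}$ is that of SGD, and it is minimax optimal when only the noise variance is bounded (Arjevani et al., 2023).

**Contributions.**

- Section 2 proves the upper bounds. They rest on a regret inequality that holds throughout $\beta_2>\beta_1^4$, with a constant learning rate and no clipping.
- Section 3 shows that the exponent 4 is sharp. Beyond it, a smooth function can make Adam climb steadily even with exact gradients.
- Section 4 shows that, without a stabilizer, $\beta_1=\sqrt{\beta_2}$ is polynomially slower than $\beta_1=\beta_2$.

**Notations.** We write $r_t=\sqrt{v_t}+\nu$, $K_t=\|m_t\|^2/r_t$ and $\Delta_1=0$. The symbols $\lesssim,\gtrsim,\simeq$ and the constants $c,C$ depend only on $\rho$, and also on $d$ in the coordinate-wise upper bound. Thus $b\simeq a$. The horizon $T$ is sufficiently large, and $o(\cdot)$ is uniform over the hyperparameters under consideration. Tildes hide logarithms.

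### 1.1 Related Works

**Online-to-nonconvex optimization.** Treating updates as online predictions is due to Cutkosky et al. (2023). Ahn and Cutkosky (2024) obtained optimal rates for clipped Adam at $\rho=2$, and Liu (2026) studied Adam on nonsmooth problems in the same framework. The closest result is that of Xie et al. (2026). They show that $\beta_2\ge\beta_1^4$ suffices for *clipped* Adam, given bounded stochastic gradients and a stabilizer of order at least $1-\beta_2$. Their clip-free variant adds damping and requires $\beta_2>\beta_1^2$. These are sufficient conditions. We reach the exponent 4 without clipping or damping, and prove that it cannot be exceeded.

**Setting the momentum factors.** Kingma and Ba (2015) assumed $\beta_1^2<\sqrt{\beta_2}$ in a regret claim that Reddi et al. (2018) refuted. Many later analyses require $\beta_1<\sqrt{\beta_2}$ or more (Défossez et al., 2022; Zhang et al., 2022). Li et al. (2023) allow any $\beta_2$, with bounds polynomial in $1/\nu$. Barakat and Bianchi (2021) prove convergence of the Adam ODE under the continuous-time version of $\rho\le4$. Our potential $K_t$ is the discrete form of their kinetic energy. Empirically, Orvieto and Gower (2025) support $\rho=1$, and Tang et al. (2026) find stability boundaries close to $1-\beta_2\propto1-\beta_1$.

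## 2. Convergence of Adam with $\beta_2>\beta_1^4$

**Theorem 2.** *Let $\beta_2=\beta_1^\rho$ with $\rho<4$.*

1. *With $a=\nu=T^{-1/2}$ and $\alpha=(4-\rho)a/8$, the vector form has error $O(T^{-1/4})$.*
2. *With $a=\nu=T^{-2/5}$ and $\alpha=T^{-3/5}$, the coordinate-wise form has error $O_d(T^{-1/5})$.*
3. *If $\rho<2$, both statements also hold with $\nu=0$.*
4. *If $\rho=2$, $\nu=0$ and $a=\alpha=T^{-2/3}$, the vector form has error $O(T^{-1/6})$.*

### 2.1 A Regret Inequality for a Constant Learning Rate

Define

$$
e_t=\langle g_t,\Delta_t\rangle+\frac{\alpha}{2a\beta_1}\Big(\sqrt{\beta_2}K_t-\beta_1^2K_{t-1}\Big),\qquad \kappa=\frac{\sqrt{\beta_2}-\beta_1^2}{2a\beta_1}.
$$

Then $\kappa>0$ exactly when $\beta_2>\beta_1^4$, and $\kappa\to1-\rho/4$ as $a\to0$.

**Lemma 3.** *For every gradient sequence and every $n$,*

$$
\sum_{t\le n}\langle g_t,\Delta_t\rangle+\kappa\alpha\sum_{t<n}K_t\le\sum_{t\le n}e_t .
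$$

*Moreover, $e_t\le\dfrac{\alpha a\|g_t\|^2}{2\beta_1r_{t-1}}$ whenever $r_{t-1}>0$.*

*Proof.* For the first claim, sum the definition of $e_t$ and drop the term in $K_n$. For the second, expanding $\|m_t\|^2$ gives

$$
\langle g_t,\Delta_t\rangle=\frac{\alpha}{2a\beta_1}\Big(\beta_1^2K_{t-1}-\frac{\|m_t\|^2}{r_{t-1}}+\frac{a^2\|g_t\|^2}{r_{t-1}}\Big).
$$

Since $r_t\ge\sqrt{\beta_2}\,r_{t-1}$, we have $\|m_t\|^2/r_{t-1}\ge\sqrt{\beta_2}K_t$. ∎

**Remark 4.** Let $R_t(u)=\sum_{s\le t}\beta_1^{t-s}\langle g_s,\Delta_s-u\rangle$ be the discounted regret. If $\kappa,\nu>0$, Lemma 3 and Young's inequality give, for all comparators $u_t$,

$$
a\sum_{t<T}R_t(u_t)+R_T(0)\le\sum_{t<T}\frac{r_t\|u_t\|^2}{4\kappa\alpha}+\frac{\alpha a}{2\beta_1}\sum_{t\le T}\frac{\|g_t\|^2}{r_{t-1}}.
$$

So once the regrets are summed over time, a constant learning rate works well beyond $\beta_1=\sqrt{\beta_2}$.

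### 2.2 Proof of Theorem 2

**Proof Sketch.** Lemma 3 bounds $\sum_tK_t$, so the momentum is small on average. As in scale-free analyses (Orabona and Pál, 2018; Nguyen, 2025), rounds in which the gradient jumps need separate treatment. A summation by parts then passes from the momentum to the gradient.

*Proof.* Write $h_t=\nabla F(w_t)$ and $M=\max_{t\le T}\mathbb E[F(w_t)-\inf F]$. For fixed $T$ the iterates are bounded, so $M<\infty$. Smoothness gives $\mathbb E\|g_t\|^2\le1+2M$. In all four parts, $aT\ge1$ and $\alpha aT\le1$.

**Step 1: ordinary rounds.** Fix one block, meaning the whole vector or one coordinate. In Steps 1 and 2 all quantities refer to this block, except $D_t=\|w_t-w_{t-1}\|$.

Call $t\ge2$ a *jump* if $\sqrt b\,\|g_t\|>2r_{t-1}$. In any other round $t\ge2$ we have $r_t\le3r_{t-1}$, so Lemma 3 gives $e_t\lesssim\alpha a\|g_t\|^2/\sqrt{v_t}$. The same bound holds for $t=1$ by the definition of $e_1$. From $b\|g_t\|^2/\sqrt{v_t}\le2(\sqrt{v_t}-\sqrt{\beta_2v_{t-1}})$ we get

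$$
\alpha a\,\mathbb E\sum_{t\le T}\frac{\|g_t\|^2}{\sqrt{v_t}}\le2\alpha a\,\mathbb E\Big[\frac{\sqrt{v_T}}b+\sum_{t<T}\sqrt{v_t}\Big]\lesssim\sqrt{1+M}.\tag{2}
$$

**Step 2: jumps.** At a jump, $r_t>2r_{t-1}$ and $\|g_{t-1}\|\le r_{t-1}/\sqrt b<\|g_t\|/2$. Hence

$$
\|g_t\|\le2\|g_t-g_{t-1}\|\le4+2D_t.\tag{3}
$$

*Suppose $\nu=a$.* The sequence $1/r_t$ lies in $(0,1/\nu]$ and rises by at most $b/\nu$ per round. At a jump it falls by at least $1/(2r_{t-1})$. Thus $\sum_{\rm jumps}1/r_{t-1}\le2(1+bT)/\nu$. Lemma 3 and (3) now give

$$
\sum_{\text{jumps }t\le n}e_t\lesssim1+\alpha\sum_{2\le t\le n}D_t^2.\tag{4}
$$

*Suppose $\nu=0$.* By Cauchy–Schwarz,

$$
\|m_t\|^2\le\frac{a^2}{b}\,v_t\sum_{j<t}(\beta_1^2/\beta_2)^j .
$$

So $D_t\le U$, where $U\simeq\alpha$ if $\rho<2$ and $U\simeq\alpha\sqrt{aT}$ if $\rho=2$. In parts 3 and 4, $U^2T\lesssim1$ and $UaT\lesssim1$.

At a jump, (3) gives $\|g_t\|\le6$, and $r_t>2r_{t-1}$ gives $K_t\le\beta_1^2K_{t-1}+2a^2\|g_t\|^2/r_t$. Therefore

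$$
e_t\lesssim U\|g_t\|+\alpha a\|g_t\|^2/\sqrt{v_t}.
$$

The second terms are covered by (2). The sequence $\min\{r_t/\sqrt b,6\}$ falls by at most $6b$ per round, and rises by at least $\|g_t\|/2$ at a jump. Hence $\sum_{\rm jumps}U\|g_t\|\le12U(1+bT)\lesssim1$.

**Step 3: the momentum is small.** From now on $K_t$ is summed over blocks, and $g_t,m_t,\Delta_t$ are full vectors. Smoothness at $w_t$ gives

$$
F(w_t)-F(w_{t-1})\le\langle h_t,\Delta_t\rangle+D_t^2/2,
$$

and $\mathbb E\langle h_t,\Delta_t\rangle=\mathbb E\langle g_t,\Delta_t\rangle$. If $\nu=0$, then $\sum_tD_t^2\lesssim1$. If $\nu=a$, then

$$
D_t^2\le\frac{\alpha^2}{\nu}K_{t-1}\le\frac{4-\rho}8\alpha K_{t-1},
$$

so all terms in $D_t^2$, including those in (4), are absorbed by half of $\kappa\alpha\sum_{t<n}K_t$. In both cases Lemma 3 yields

$$
\mathbb E[F(w_n)-\inf F]+\frac{\kappa\alpha}2\sum_{t<n}\mathbb EK_t\lesssim\sqrt{1+M}\qquad(n\le T).
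$$

Maximizing over $n$ shows that $M\lesssim1$. Consequently $\mathbb E\|m_t\|\lesssim1$, and $\mathbb Er_t\lesssim1$ in each block. With Cauchy–Schwarz, we obtain

$$
\sum_{t<T}\mathbb EK_t\lesssim\frac1\alpha,\qquad\frac1T\sum_{t\le T}\mathbb E\|m_t\|\lesssim\frac1{\sqrt{\alpha T}}.\tag{5}
$$

**Step 4: the vector form.** Let $y_t$ be the projection of $h_t$ onto the ball of radius $\theta=(aT)^{-1/2}$. Then

$$
\theta\,\mathbb E\|h_t\|-\theta^2\le\mathbb E\langle y_t,h_t\rangle=\mathbb E\langle y_t,g_t\rangle .
$$

Substitute $g_t=m_{t-1}+(m_t-m_{t-1})/a$ and sum by parts:

$$
\sum_{t\le T}\langle y_t,g_t\rangle=\sum_{t\le T}\langle y_t,m_{t-1}\rangle+\frac{\langle y_T,m_T\rangle}a+\frac1a\sum_{t<T}\langle y_t-y_{t+1},m_t\rangle .
$$

Projection is nonexpansive, so $\langle y_t-y_{t+1},m_t\rangle\le\|\Delta_{t+1}\|\|m_t\|=\alpha K_t$. Dividing by $\theta T$ and using (5) bounds the error by $O\big((\alpha T)^{-1/2}+(aT)^{-1/2}\big)$. This proves every claim about the vector form.

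**Step 5: the coordinate-wise form.** With $h_0=0$, unroll

$$
h_t-m_t=\beta_1(h_{t-1}-m_{t-1})+\beta_1(h_t-h_{t-1})-a\xi_t
$$

to get

$$
\frac1T\sum_t\mathbb E\|h_t-m_t\|\le\sqrt a+\frac{\|h_1\|+\sum_{t\ge2}\mathbb ED_t}{aT}.
$$

Here $\sum_t\mathbb ED_t\lesssim\alpha T$. For $\nu=0$ this follows from Step 2. For $\nu=a$ it follows from $D_t^2\le\alpha^2K_{t-1}/a$, (5) and $\alpha aT=1$. The error is therefore $O\big((\alpha T)^{-1/2}+\sqrt a+\alpha/a\big)=O(T^{-1/5})$. ∎

## 3. A Lower Bound for Adam with $\beta_2<\beta_1^4$

**Theorem 5.** *Let $\beta_2=\beta_1^\rho$ with $\rho>4$. For all $\alpha>0$, $\beta_1\le1-1/T$ and $\nu\le T^{-2/5}$, some one-dimensional instance has error $\gtrsim T^{-1/6}/\ln T$.*

**Proof Sketch.** Under noise, Adam loses height at a rate of only $\alpha\varepsilon^2$ on a slope of size $\varepsilon$. To force error $\varepsilon$, it therefore suffices to make Adam first climb to height $\alpha\varepsilon^2T$. If its memory is short, rare gradient spikes achieve this.

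If its memory is long, we use ripples in the objective to inflate $v_t$ while $m_t$ is small. We then let $v_t$ decay while $m_t$ is large. This decay increases $K_t$ at relative rate $b/2$, while the decay of momentum reduces it at rate $2a$. The gain exceeds the loss exactly when $\rho>4$.

### 3.1 Setup

The lemmas below assume only $\rho\ge2$, $a\ge1/T$ and $\nu\le T^{-2/5}$. In particular $a\le b\le\rho a$. Put

$$
\lambda=\ln T,\qquad\varepsilon=T^{-1/6}/\lambda,\qquad\alpha_0=\varepsilon^4\lambda^5,\qquad a_0=\varepsilon^2\lambda^2,\qquad a_1=\varepsilon^4\lambda^2.
$$

Then $\varepsilon^6T=\lambda^{-6}$ and $\nu=o(\varepsilon^2)$. We say that Adam *fails* if some instance has error $\gtrsim\varepsilon$.

We use the position $x=w_1-w$, the height $f(x)=F(w)-F(w_1)$ and the force $p=-f'$. Thus $x_1=0$, the mean of $g_t$ is $p(x_t)$, and the step is

$$
\delta_t=x_{t+1}-x_t=\alpha m_t/r_t .
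$$

Each construction specifies a 1-Lipschitz $p$ on an interval where $f\ge-1/2$, with $|p|\le3\varepsilon$ at the endpoints. Outside the interval, $p$ returns to zero with slope $\pm1$ and stays there. This ensures $f\ge-1$.

**Prescribing the gradients.** We fit the objective to a trajectory, as Drori and Shamir (2020) do for SGD. Suppose a deterministic sequence $g_1,\dots,g_{n+1}$ satisfies

$$
\delta_t>0,\qquad|g_{t+1}-g_t|\le\delta_t/2\qquad(t\le n).\tag{6}
$$

Let $p$ interpolate the values $p(x_t)=g_t$ linearly. Adam with exact gradients then sees this sequence, and

$$
f(x_{t+1})-f(x_t)=-\delta_t(g_t+g_{t+1})/2.\tag{7}
$$

A *bump of size* $\eta\le\delta_t/4$ subtracts $\min\{\eta,\frac12\operatorname{dist}(x,\{x_t,x_{t+1}\})\}$ from $p$ on $[x_t,x_{t+1}]$. It keeps $p$ 1-Lipschitz, leaves the run unchanged, and adds at least $\eta\delta_t/2$ to (7).

The next two lemmas are proved in Appendix A.

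**Lemma 6 (noise slows Adam).** *Suppose $|p|\le\varepsilon$ everywhere and $|m_{\tau-1}|\le\varepsilon$ at a stopping time $\tau$. From round $\tau$ on, let $g_t\in\{\pm\frac12\}$ have conditional mean $p(x_t)$. Then, given the past at $\tau$,*

$$
\mathbb E|x_{\tau+n}-x_\tau|\lesssim\alpha(\varepsilon n+\varepsilon/a+\sqrt n).
$$

**Lemma 7 (climbing suffices).** *Let $\alpha\ge\alpha_0$ and $a\ge T^{-3/4}$. Suppose an instance is defined for $x\le X$, with*

$$
|p|\le\varepsilon,\qquad f\ge-\tfrac12,\qquad p(X)\ge\varepsilon^3,\qquad f(X)\gtrsim\alpha\varepsilon^2T .
$$

*Let $\tau$ be the first round with $x_\tau\ge X$. Suppose that, with probability at least $1/2$,*

$$
\tau\le T/2,\qquad x_\tau\le X+\alpha,\qquad0\le m_{\tau-1}\le\varepsilon,\qquad v_{\tau-1}\le\varepsilon^2 .
$$

*Then Adam fails.*

### 3.2 Extreme Learning Rates and Short Memory

**Lemma 8.** *Adam fails if $\alpha\le\alpha_0$, if $\alpha\ge1$, or if $a\ge a_0$.*

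*Proof.* **Case $\alpha\le\alpha_0$.** Take $p=\varepsilon$ on $|x|\le1/(4\varepsilon)$ and apply Lemma 6 from round one. Then $\mathbb E|x_t|\lesssim\alpha\varepsilon T\le1/(\lambda\varepsilon)$. So each iterate has gradient $\varepsilon$ with probability $1-o(1)$.

**Case $\alpha\ge1$.** Prescribe $g_t=\varepsilon^2+\varepsilon t/T$. The latest $\lceil t/2\rceil$ gradients are at least $g_t/2$, so

$$
m_t\gtrsim g_t\min\{1,at\}\ge g_tt/T .
$$

Also $r_t\le2g_t$. Thus $\delta_t\gtrsim t/T$, and (6) holds. Insert a bump of size $\delta_t/4$ in every step.

The integral of the positive part of $p$ over step $t$ is at most $2g_{t+1}^2$. The net change in height is nonnegative once $\delta_t\ge8g_{t+1}$, which holds for $t\ge C\varepsilon^2T$. The earlier steps lose $O(\varepsilon^6T)=o(1)$ in total. So $f\ge-1/2$, and the error is at least $\varepsilon/2$.

**Case $a\ge a_0$.** We may assume $\alpha\ge\alpha_0$. We use rare spikes, following Reddi et al. (2018). Put $s=\varepsilon^2$ and $\ell=\lceil\lambda/a\rceil$. Then $\beta_1^\ell\le1/T$, $s\ell=o(1)$ and $\ell=o(T)$.

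Let $p=-s$ on $[0,\alpha T/40]$. Next let $p$ rise to $s$ with slope one, and remain at $s$ for a distance $\alpha(\ell+1)$. Call the endpoint $X$. Then $X<\alpha T/20$ and $f(X)\ge\alpha sT/50$.

For $x<X$, the oracle returns a *spike* $-1/2$ with probability $(s-p(x))/(s+1/2)\le4s$, and returns $s$ otherwise. It is unbiased. Before round $\tau$,

$$
m_t=s(1-\beta_1^t)-(s+\tfrac12)\,a\sum_{\text{spikes }i\le t}\beta_1^{t-i},\qquad r_t\ge s\sqrt{1-\beta_2^t}.\tag{8}
$$

In particular $\delta_t\le\alpha$.

Dominate the spike indicators by independent Bernoulli$(4s)$ variables, with partial sums $J_t$. The maximal inequality for the reverse martingale $J_t/t$ shows that, with probability at least $1/2$, $J_t\le8st$ for all $t$. Work on this event. Let $n=\lfloor T/2\rfloor-1$, and suppose that $\tau>n+1$.

At least $n/2$ rounds $t\in[\ell,n]$ have no spike in $(t-\ell,t]$. In these rounds $r_t\le2s$. So the first term of $m_t$ in (8) contributes at least $\alpha n/8$ to $x_{n+1}$.

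A spike can occur only at a time $i\ge1/(8s)>\ell$. For $j\ge0$ we then have

$$
r_{i+j}\ge\tfrac12\max\big\{s,\sqrt b\,\beta_1^{\rho j/2}\big\}\ge\tfrac s2\big(\sqrt b/s\big)^{1/\rho}\beta_1^{j/2}.
$$

Since $\sqrt b\ge\varepsilon$, the total backward displacement due to this spike is at most

$$
\sum_j\frac{\alpha a\beta_1^j}{r_{i+j}}\le\frac{4\alpha\varepsilon^{1/\rho}}s.
$$

All spikes together contribute at most $32\alpha n\varepsilon^{1/\rho}=o(\alpha T)$. Hence $x_{n+1}>X$, a contradiction. Thus $\tau\le T/2$.

Since $\delta_t\le\alpha$, the $\ell$ iterates preceding $\tau$ lie where $p=s$, and produce no spikes. Therefore $0\le m_{\tau-1}\le s$ and $v_{\tau-1}\le\varepsilon^2$. Lemma 7 applies. ∎

### 3.3 Climbing with Exact Gradients

**Lemma 9.** *Let $\alpha_0\le\alpha\le1$ and $a\le a_0$. Adam fails if $\rho>4$. For any $\rho\ge2$, it also fails if $a\le a_1$.*

*Proof.* Let $c_0,c_1$ be small constants and $B$ a large constant. In this proof, dependence on $B$ is shown by a subscript. Set

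$$
\Gamma=\min\Big\{c_1\varepsilon,\frac{c_0\alpha}{aB^4}\Big\},\qquad k=\sqrt{\frac{c_0\alpha}{a\Gamma}}\ge B^2 .
$$

Since $\alpha/a\ge\varepsilon^2\lambda^3$, we have $\Gamma/\varepsilon^2\to\infty$ and $\nu=o(\Gamma)$. Moreover,

$$
ak=o(1),\qquad\Gamma^2\sqrt k=o(1).\tag{9}
$$

This is clear if $k=B^2$. Otherwise $\Gamma=c_1\varepsilon$, so $ak\lesssim\sqrt{a_0/\varepsilon}$ and $\Gamma^2\sqrt k\lesssim\varepsilon^{7/4}T^{1/4}$.

**The sequence.** Fix smooth 1-periodic functions $\chi,\phi$ with values in $[0,1]$ and disjoint closed supports, such that $\chi=1$ on $[0,\frac14]$ and $\phi=1$ on $[\frac12,\frac34]$. Fix also a smooth cutoff $\omega$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define

$$
\mu(z)=\omega(kz)(1-e^{-z})+\big(1-\omega(kz)\big)\,\frac{2+B\phi(z)+\chi(z)\sin kz}{k}.
$$

Let $z_t=-t\ln\beta_1=(1+o(1))at$. Prescribe

$$
m_t=\Gamma\mu(z_t),\qquad g_t=m_{t-1}+(m_t-m_{t-1})/a .
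$$

We have $|\mu|+|\mu'|\lesssim1$ and $|\mu''|\lesssim k$. Taylor's formula gives the following facts.

- $|g_t|\lesssim\Gamma$ and $|g_{t+1}-g_t|\lesssim\Gamma ak$. We choose $c_1$ so that $|g_t|\le\varepsilon$.
- If $z_t\le1/k$, then $g_t=\Gamma$ exactly.
- If $z_t\ge3/k$, then $g_t=\Gamma\big(\chi(z_t)\cos kz_t+O(1/B+ak)\big)$.

So $|g_t|\gtrsim\Gamma$ in a constant fraction of the rounds of every initial interval, and of every $z$-interval of length one. It follows that

$$
v_t\simeq\Gamma^2\min\{1,z_t\},\qquad\frac1T\sum_{t\le T}|g_t|\gtrsim\Gamma.\tag{10}
$$

Whenever $g_{t+1}\ne g_t$, we have $m_t\gtrsim\Gamma/k$ and hence $\delta_t\gtrsim\alpha/k$. Because $\Gamma ak=c_0\alpha/k$, condition (6) holds for small $c_0$. We use linear interpolation without bumps.

**The height.** Insert $g_t+g_{t+1}=m_t+(m_{t+1}-\beta_1m_{t-1})/a$ into (7) and sum:

$$
-\frac2\alpha f(x_{n+1})=\sum_{t<n}Q_t+K_n+\frac{m_nm_{n+1}}{ar_n},\qquad Q_t=K_t+\frac{m_tm_{t+1}}{r_{t+1}}\cdot\frac{r_{t+1}/r_t-\beta_1}{a}.\tag{11}
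$$

By (10), the last factor in $Q_t$ is at most $C/\min\{1,z_t\}$. Also $m_t,m_{t+1}\le C_B\Gamma\min\{z_t,1/k\}$. Therefore

$$
\sum_{z_t\le1}\max\{Q_t,0\}\le C_B\Gamma\sum_{z_t\le1}\min\{z_t,1/k\}^2z_t^{-3/2}\le\frac{C_B\Gamma}{ak^{3/2}}.
$$

The same bound holds for the last two terms of the first identity in (11), and for the contribution of any single later period or part of one.

Now let $z_t\ge1$, so that $r_t\simeq\Gamma$. If $\phi(z_t)=0$, then $m_t,m_{t+1}\le4\Gamma/k$. Hence $Q_t\le C\Gamma/k^2$, with $C$ independent of $B$.

If $\phi(z_t)>0$, then $|g_{t+1}|\lesssim\Gamma/B$ and $m_{t+1}/m_t=1+o(1)$. Thus

$$
\frac{r_{t+1}}{r_t}=1-\frac b2+O(a/B^2)+o(a),
$$

and, since $b/a\to\rho$,

$$
Q_t=K_t\Big(2-\frac\rho2+O(B^{-2})+o(1)\Big).\tag{12}
$$

Suppose $\rho>4$ and $B$ is large. Then (12) is at most $-cK_t$. On a quarter of every period, $K_t\gtrsim B^2\Gamma/k^2$. The sum of $Q_t$ over a full period is therefore at most $(C-cB^2)\Gamma/(ak^2)$, and we take $B$ so that $C-cB^2\le-1$. For any $\rho\ge2$, we still have $Q_t\le C_B\Gamma/k^2$.

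Substituting $\alpha=a\Gamma k^2/c_0$ in (11) gives

$$
f(x_{n+1})\ge-C_B\Gamma^2\sqrt k+\begin{cases}c\,\Gamma^2an,&\rho>4,\\-C_B\Gamma^2an,&\rho\ge2.\end{cases}\tag{13}
$$

By (10), $\delta_t\le C_B\alpha$. So $f$ varies by $o(1)$ within a single step.

**Conclusion.** If $a\le a_1$, then $\alpha/a\ge\lambda^3$ and $\Gamma=c_1\varepsilon$. Also $\Gamma^2aT\le\lambda^{-4}$. By (9) and (13), $f\ge-1/2$ along the run, and (10) shows that Adam fails. The same conclusion follows if $\rho>4$ and $\Gamma=c_1\varepsilon$.

There remains the case $\rho>4$ and $\Gamma<c_1\varepsilon$. Here $k=B^2$, $\Gamma\simeq_B\alpha/a$ and $a\gtrsim_B\varepsilon^3$, so $a\ge T^{-3/4}$. Choose $n\in[T/4,T/2-1]$ with $\phi(z_n)=\phi(z_{n+1})=1$, and set $X=x_{n+1}$. Then

$$
p(X)=\Gamma(2+B)/k\ge\varepsilon^3,\qquad f(X)\gtrsim\Gamma^2aT\gtrsim_B\alpha\varepsilon^2T .
$$

The remaining hypotheses of Lemma 7 follow from $m_n>0$ and $|g_t|\le\varepsilon$. ∎

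Lemmas 8 and 9 cover every tuning, which proves Theorem 5. ∎

## 4. Is $\beta_1=\sqrt{\beta_2}$ Optimal? Adam without a Stabilizer

With $\nu=0$, update (1) is, up to rescaling the learning rate, the unconstrained update studied by Nguyen (2025).

**Theorem 10.** *Let $\nu=0$ and $\beta_2=\beta_1^\rho$ with $\rho\ge2$. For all $\alpha>0$ and $\beta_1\le1-1/T$, some one-dimensional instance has error $\gtrsim T^{-1/6}/\ln T$.*

**Remark 11.** Combine this with Theorem 2. To guarantee error $\epsilon$, the vector form needs $\tilde\Theta(\epsilon^{-6})$ steps when $\beta_1=\sqrt{\beta_2}$, but only $O(\epsilon^{-4})$ when $\beta_1=\beta_2$. Both choices are optimally tuned and face the same class of objectives. This does not conflict with Ahn and Cutkosky (2024), whose updates are clipped.

*Proof.* By Lemmas 8 and 9, we may assume $\alpha\ge\alpha_0$ and $a_1\le a\le a_0$. Put $n=\lfloor T/2\rfloor-1$. For a small $\gamma>0$, prescribe

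$$
g_t=\gamma\beta_1^t\quad(t\le n),\qquad g_{n+1}=\varepsilon^3 .
$$

For $t\le n$ we have $m_t=a\gamma t\beta_1^t$. Since $\beta_2\le\beta_1^2$, we also have $v_t\le b\gamma^2t\beta_1^{2t}$. Thus $\delta_t\ge\alpha\sqrt{at/\rho}$, and $\delta_t$ does not depend on $\gamma$.

For $n/2\le t\le n$, this gives $\delta_t\ge U:=c\alpha\sqrt{aT}$. Our bounds on $\alpha$ and $a$ imply

$$
U\ge\alpha,\qquad U\gtrsim\varepsilon^3\lambda^3,\qquad U^2\gtrsim\alpha\varepsilon^2\lambda .
$$

For sufficiently small $\gamma$, condition (6) holds, and the steps $t<n/2$ lose arbitrarily little height.

In each remaining step, insert a bump of size $\eta=\min\{\varepsilon^2,U/4\}\ge4\varepsilon^3$. Within such a step $f$ dips by at most $2\varepsilon^6$, and its net gain is at least

$$
\eta\delta_t/2-\varepsilon^3\delta_t\ge\eta U/4\gtrsim\alpha\varepsilon^2 .
$$

Hence $|p|\le\varepsilon$ and $f(x_{n+1})\gtrsim\alpha\varepsilon^2T$. Since $a\ge a_1\ge T^{-3/4}$, Lemma 7 applies with $X=x_{n+1}$. ∎

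Theorems 2, 5 and 10 together prove Theorem 1. The lower bounds extend to $d>1$ by letting $F$ and the noise involve only the first coordinate.

## 5. Conclusion and Future Works

The two classical conditions on Adam's momentum factors play different roles. The condition $\beta_2>\beta_1^2$ keeps the steps bounded, and a vanishing stabilizer can take its place. The condition $\beta_2>\beta_1^4$ prevents the decay of $v_t$ from supplying more energy than momentum dissipates, and no stabilizer up to $T^{-2/5}$ repairs its failure. For comparison, the well-performing pair $(0.9,0.8)$ highlighted by Nguyen (2025) has $\rho\approx2.12$, between the two thresholds.

Our results concern constant learning rates, bounded noise and the average gradient norm. We have not decided the single curve $\rho=4$ with a positive stabilizer. Nor do we claim that the exponent $1/5$ for coordinate-wise Adam is exact, or that $1/6$ is exact for $\rho>2$.

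## Appendix A. Technical Lemmas

**Proof of Lemma 6.** The oracle is admissible, since $|\xi_t|\le\frac12+\varepsilon$. Condition on the past, and number the rounds from $\tau$ onward by $j=1,2,\dots$. Since $g_j^2=1/4$, the denominators are deterministic. They satisfy $r_j\ge\frac12\sqrt{q_j}$, where $q_j=1-\beta_1^j$.

The part of $m_j$ formed by the initial momentum and the forces has absolute value at most $\varepsilon$. It contributes at most

$$
2\alpha\varepsilon\sum_{j\le n}q_j^{-1/2}\lesssim\alpha\varepsilon(n+1/a)
$$

to the displacement. The rest is a linear combination of the martingale differences $\xi_j$. Each coefficient is deterministic and at most

$$
2\alpha\sum_{j\ge1}\frac{q_j-q_{j-1}}{\sqrt{q_j}}\le4\alpha .
$$

Its expected absolute value is therefore at most $4\alpha\sqrt n$. ∎

**Proof of Lemma 7.** Let $R=c\alpha\varepsilon T$, with $c$ small enough that $3\varepsilon R\le f(X)$. Extend the force by

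$$
p(x)=\min\{\varepsilon,\ p(X)+x-X\}\qquad\text{on }[X,X+\varepsilon+3R].
$$

Then $f\ge-1/2$ still holds. Work on the event in the statement. From round $\tau$, return exact gradients until the iterate passes $X+\varepsilon+R$.

During this phase $g_t\in[\varepsilon^3,\varepsilon]$, $0\le m_t\le\varepsilon$ and $r_t\le2\varepsilon$. After $\lceil1/a\rceil$ rounds, $m_t\ge\varepsilon^3/2$ and so $\delta_t\ge\alpha\varepsilon^2/4$. The iterate then passes $X+\varepsilon$ within $O(\varepsilon^{-5})$ rounds. After another $\lceil1/a\rceil$ rounds, $\delta_t\ge\alpha/4$. Hence the phase lasts $o(T)$ rounds.

Since $r_t\ge\sqrt a\,\varepsilon^3$, each step is at most $\alpha/(\varepsilon^2\sqrt a)=o(R)$. The phase therefore ends inside $[X+\varepsilon,X+\varepsilon+3R]$, at distance at least $R$ from both endpoints. On this interval $p=\varepsilon$.

Now switch to the oracle of Lemma 6. For a sufficiently small constant $c'\le1/4$, the expected displacement is at most $R/2$ in each of the next $c'T$ rounds. By Markov's inequality, each of these iterates has gradient $\varepsilon$ with conditional probability at least $1/2$. The error is thus $\gtrsim\varepsilon$. ∎
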